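# A full-Newton step IIPM with a random starting point for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-Newton step infeasible interior-point methods for the $P_*(\kappa)$-linear complementarity problem may start from any sufficiently large point with $x^0s^0=\mu^0e$. We ask how many iterations are needed from a typical such point. Assume, as usual, that the problem has a solution within known bounds. With a random starting point and an adaptive barrier update, the expected number of iterations on every such problem is $O((1+4\kappa)^{7/4}n^{3/4}L)$. Here $L$ is logarithmic in $1/\varepsilon$, $n$, the bounds and the norms of the data. The best published bound that we know for methods of this type is $O((1+4\kappa)^2nL)$. The proof rests on a fourth-moment estimate for the speed of the infeasible central path, and an example shows that this estimate has the right order in $n$.

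**Keywords:** full-Newton step, infeasible interior-point algorithm, $P_*(\kappa)$-linear complementarity problem, random starting point, iteration complexity.

## 1. Introduction

Given $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem (LCP) asks for vectors with

$$(P)\qquad s=Mx+q,\quad xs=0,\quad x\ge0,\ s\ge0 .$$

We assume that $M$ is a $P_*(\kappa)$-matrix for a known $\kappa\ge0$, that is,

$$f^TMf\ge-4\kappa\sum_i\max\{f_i(Mf)_i,0\}\qquad\text{for all } f\in\mathbf R^n .$$

This class was introduced by Kojima et al. [1]. From a well-centered feasible point, interior-point methods solve $(P)$ in $O((1+\kappa)\sqrt n\,L)$ iterations, where $L$ is a logarithmic accuracy factor. Such a point can be created by enlarging the problem artificially [1]. Ma et al. [2] recently improved the feasible bound for large $\kappa$.

Infeasible interior-point methods (IIPMs) keep the original matrix and reduce the residual together with the duality gap. Potra and Sheng [3] obtained the bound $O((1+\kappa)^2nL)$ for such a method. Roos [4] introduced full-Newton step IIPMs for linear optimization and conjectured an estimate that would replace $n$ by $\sqrt n$. Gu and Roos [5] disproved that estimate. Lesaja and Potra [6] studied adaptive updates for sufficient problems. The recent paper of Lee and Yun [7] proves $O((1+\kappa)^2nL)$ for a large class of directions and reports this as the best known order.

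Li, Wu and Zhang [8] proposed the feasibility step $s\Delta^fx+x\Delta^fs=\beta xs$ and obtained an iteration bound with leading factor $(1+4\kappa)^{5/2}n$. Their algorithm accepts any positive starting point with $x^0s^0=\mu^0e$. For fixed $\mu^0$ these points form an $n$-dimensional family, and each determines its own residual and its own path. The analysis in [8] uses only the member whose two vectors are multiples of $e$. Is the factor $n$ needed for a typical member of the family?

We show that it is not. We multiply each $x_i^0$ by an independent random factor and divide $s_i^0$ by the same factor. We take the step of [8] with $\beta=-\theta$. It is then linear in the update parameter $\theta$, so $\theta$ can be adapted at no extra cost. If a bound on some solution is known, the expected number of iterations is

$$O\big((1+4\kappa)^{7/4}\,n^{3/4}\,\sigma^{-1/4}L\big),$$

where $\sigma\in(0,\frac12]$ is the noise level and may be taken as $\frac12$. The bound $O((1+4\kappa)^2nL)$ remains valid for every draw. This improves the IIPM bounds above in both $n$ and $\kappa$. It does not improve the bounds for feasible methods.

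Several tools are borrowed. Alternating an adaptive tangent step with a centering step goes back to Mizuno et al. [9], and counting short steps by path length is standard [10]. We integrate by parts in the manner of Stein [11]. Random shifts with exponential tails were used for the shadow simplex method by Dadush and Hähnle [12]. In contrast to smoothed analysis [13], we do not perturb $M$ or $q$. The new ingredients are Lemmas 5 and 6. They show that the path can be fast only where it is very sensitive to individual coordinates of the starting point, and that this sensitivity is small on average.

We use the following notation. Products, quotients and functions of vectors are taken componentwise. The all-one vector is $e$, the unit vectors are $e_i$, the identity matrix is $I$, and $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$. The Euclidean and spectral norms are written $\|\cdot\|$. We put

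$$K:=1+4\kappa .$$

Throughout, $(P)$ is assumed to have a solution $(x^*,s^*)$ with

$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d, \tag{1}$$

where $\rho_p,\rho_d>0$ are known.

## 2. Preliminaries

A pair $(x,s)\ge0$ is an $\varepsilon$-solution if $x^Ts\le\varepsilon$ and $\|s-Mx-q\|\le\varepsilon$.

We call a pair of vectors $(y,z)$ *admissible* if $yz$ is a positive multiple of $f(Mf)$ for some $f$. The following estimate is standard [1].

**Lemma 1.** *Every admissible pair satisfies*

$$y^Tz\ge-4\kappa\sum_i\max\{y_iz_i,0\}, \tag{2}$$

$$\|y\|^2+\|z\|^2\le K\|y+z\|^2 . \tag{3}$$

*Proof.* Inequality (2) is the definition of $P_*(\kappa)$. Since $4y_iz_i\le(y_i+z_i)^2$, it gives $y^Tz\ge-\kappa\|y+z\|^2$, and (3) follows. ∎

In particular, all Newton systems below are nonsingular.

### 2.1 The perturbed problems

Let $(x^0,s^0)>0$ satisfy $x^0s^0=\mu^0e$, and put $r^0=s^0-Mx^0-q$. For $0<\nu\le1$ consider

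$$(P_\nu)\qquad s-Mx-q=\nu r^0,\quad (x,s)\ge0 .$$

The point $\nu(x^0,s^0)+(1-\nu)(x^*,s^*)$ is strictly feasible for $(P_\nu)$. A strictly feasible $P_*(\kappa)$-LCP has, for each $\mu>0$, exactly one feasible point with $xs=\mu e$ [1]. We always take $\mu=\nu\mu^0$ and call this point the *center* of $(P_\nu)$. By the implicit function theorem it depends smoothly on $\nu$ and on the starting point. Proximity is measured by

$$\delta(x,s;\mu):=\|xs/\mu-e\| .$$

At a strictly feasible point of $(P_\nu)$, the feasibility step of [8] solves

$$M\Delta^fx-\Delta^fs=\theta\nu r^0,\qquad s\Delta^fx+x\Delta^fs=\beta xs .$$

For $\beta=-\theta$ it equals $\theta(\dot x,\dot s)$, where

$$M\dot x-\dot s=\nu r^0,\qquad \dot x/x+\dot s/s=-e. \tag{4}$$

We write

$$u:=\dot x/x,\qquad w:=\dot s/s,\qquad N(x,s):=\sqrt{\|u\|^2+\|w\|^2}\ \ge\sqrt{n/2}.$$

Let $N_\nu$ be the value of $N$ at the center of $(P_\nu)$. There $(\dot x,\dot s)$ is the derivative of the center with respect to $t=\log(1/\nu)$. Thus $N_\nu$ is the speed of the path of centers in the coordinates $(\log x,\log s)$.

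### 2.2 The starting point and the algorithm

Fix $0<\sigma\le\frac12$ and put $\Gamma=(2n)^\sigma$. For $\xi\in\mathbf R^n$ let

$$x^0=\Gamma\rho_p\exp(\xi),\qquad s^0=\Gamma\rho_d\exp(-\xi),\qquad \mu^0=\Gamma^2\rho_p\rho_d . \tag{5}$$

We draw $\xi_1,\dots,\xi_n$ independently from the Laplace density $\varphi(\zeta)=\exp(-|\zeta|/\sigma)/(2\sigma)$, and repeat the draw until $\xi$ lies in

$$\Omega:=\{\xi:\|\xi\|_\infty\le\log\Gamma\}.$$

Each coordinate violates this bound with probability $1/(2n)$, so a draw is accepted with probability at least $\frac12$. We write $\mathbf E$ and $\mathbf P$ for the accepted draw, and $\mathbf E_0$ for the expectation without conditioning.

For $\xi\in\Omega$ we have

$$x^*\le x^0\le2n\rho_pe,\qquad s^*\le s^0\le 2n\rho_de. \tag{6}$$

Hence $\max\{2n\mu^0,\|r^0\|\}$ is at most

$$R:=\max\{4n^2\rho_p\rho_d,\ 2n^{3/2}(\rho_d+\rho_p\|M\|)+\|q\|\}.$$

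We define the accuracy factor and the path length by

$$L:=\max\{1,\log(R/\varepsilon)\},\qquad \ell:=\int_{\exp(-L)}^1N_\nu\,\frac{d\nu}{\nu}.$$

> **Input:** $\kappa$, the bounds $\rho_p,\rho_d$, a noise level $\sigma$, an accuracy $\varepsilon$.
>
> Draw $\xi\in\Omega$, form (5), and set $(x,s):=(x^0,s^0)$, $\nu:=1$.
>
> **While** $\nu\max\{2n\mu^0,\|r^0\|\}>\varepsilon$:
>
> 1. Solve (4) and set $\theta:=1/(16\sqrt K\,N(x,s))$.
> 2. *Feasibility step:* $(x,s):=(x,s)+\theta(\dot x,\dot s)$.
> 3. *Update:* $\nu:=(1-\theta)\nu$ and $\mu:=\nu\mu^0$.
> 4. *Centering step:* solve $\Delta s=M\Delta x$, $\ s\Delta x+x\Delta s=\mu e-xs$, and set $(x,s):=(x,s)+(\Delta x,\Delta s)$.

**Fig. 1.** The IIPM with a random starting point

## 3. Analysis of the algorithm

We first bound the number of iterations by the length $\ell$, and then estimate $\ell$. Put $\tau=1/(256K)$.

### 3.1 Effect of one iteration

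**Lemma 2.** *Let $(x,s)$ be strictly feasible for $(P_\nu)$ with $\delta:=\delta(x,s;\mu)\le2\tau$.*

*(i) The centering step gives a strictly feasible point with proximity at most $\tau$.*

*(ii) The center $(x',s')$ of $(P_\nu)$ satisfies $\|x/x'-e\|_\infty\le5\sqrt K\delta$ and $\|s/s'-e\|_\infty\le5\sqrt K\delta$.*

*Proof.* Let $v=\sqrt{xs/\mu}$.

(i) The pair $d_x=v\Delta x/x$, $d_s=v\Delta s/s$ is admissible, and $d_x+d_s=v^{-1}-v$. By (3),

$$\|d_x\|^2+\|d_s\|^2\le\frac{K\delta^2}{1-\delta}\le2K\delta^2<\min_iv_i^2 .$$

So the new point is positive. Its proximity is $\|d_xd_s\|\le K\delta^2\le\tau$.

(ii) Put $y=\sqrt{x/x'}$ and $z=\sqrt{s/s'}$, so that $yz=v$. We have $s-s'=M(x-x')$ and

$$(x-x')(s-s')/\mu=(v-e)^2-(y-z)^2 .$$

Thus (2) gives $\|y-z\|\le\sqrt K\|v-e\|\le\sqrt K\delta$. The number $\sqrt{v_i}$ lies between $y_i$ and $z_i$, and within $\delta$ of $1$. Hence $|y_i-1|$ and $|z_i-1|$ are at most $2\sqrt K\delta\le\frac1{64}$. The claimed bounds on $|y_i^2-1|$ and $|z_i^2-1|$ follow. ∎

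**Lemma 3.** *For every $\xi\in\Omega$ the algorithm is well defined and returns an $\varepsilon$-solution. Its number $T$ of iterations satisfies*

$$T\le1+32\sqrt K\,\ell .$$

*Proof.* Suppose that an iteration starts at a strictly feasible point of $(P_\nu)$ with proximity at most $\tau$. This is true initially. Write $N=N(x,s)$. Then $\theta^2N^2=\tau$, and $N\ge\sqrt{n/2}$ gives $\theta\le1/(11\sqrt K)$.

For $0\le\alpha\le\theta$, the point $x^\alpha=x(e+\alpha u)$, $s^\alpha=s(e+\alpha w)$ is strictly feasible for $(P_{\nu'})$, where $\nu'=(1-\alpha)\nu$. Since $x^\alpha s^\alpha=xs((1-\alpha)e+\alpha^2uw)$,

$$\delta(x^\alpha,s^\alpha;(1-\alpha)\mu)\le\tau+\frac{(1+\tau)\theta^2N^2}{2(1-\theta)}\le2\tau .$$

By Lemma 2(i) with $\alpha=\theta$, the next iteration again starts with proximity at most $\tau$. In particular $x^Ts\le2n\mu$ after each iteration, so the output is an $\varepsilon$-solution.

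We next show that $N_{\nu'}\ge N/2$. Let $(x',s')$ be the center of $(P_{\nu'})$ and put $\eta=1/(9\sqrt K)$. Since $x/x'=(x^\alpha/x')/(e+\alpha u)$, Lemma 2(ii) gives

$$\|x/x'-e\|_\infty\le\frac{16}{15}\Big(\frac5{128}+\frac1{16}\Big)\frac1{\sqrt K}\le\eta .$$

The same bound holds for $s/s'$, and also $\alpha/(1-\alpha)\le\eta$.

Let $(\dot x',\dot s')$ solve (4) at $(x',s')$ with parameter $\nu'$, and put

$$(f,g)=\frac{(\dot x',\dot s')}{1-\alpha}-(\dot x,\dot s).$$

Then $g=Mf$, so $(f/x',g/s')$ is admissible. Moreover,

$$\frac f{x'}+\frac g{s'}=-\frac{\alpha}{1-\alpha}e+u\Big(e-\frac x{x'}\Big)+w\Big(e-\frac s{s'}\Big).$$

The right side has norm at most $\eta(\sqrt n+\sqrt2N)\le2\sqrt2\,\eta N$. By (3), $\|(f/x',g/s')\|\le2\sqrt2N/9$. On the other hand, $\|(\dot x/x',\dot s/s')\|\ge8N/9$. Therefore

$$N_{\nu'}\ge\frac{10}{11}\cdot\frac{8-2\sqrt2}{9}\,N\ge\frac N2 .$$

The iteration increases $t=\log(1/\nu)$ by at least $\theta$. It thus covers a piece of the path of length at least $\theta N/2=1/(32\sqrt K)$. Every iteration except the last ends with $\nu>\exp(-L)$, which proves the bound on $T$. ∎

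### 3.2 Upper bound for the speed

In this subsection $(x,s)$ is the center of $(P_\nu)$. For any $\xi\in\mathbf R^n$ define

$$A:=\frac{\nu x^0}{x},\qquad B:=\frac{\nu s^0}{s},\qquad \Phi:=e^T(A+B).$$

The next lemma is the usual bound on the size of the iterates (compare Lemma 6 of [8]). We also need it outside $\Omega$.

**Lemma 4.** *For every $\xi\in\mathbf R^n$,*

$$\Phi\le K\Big(n+\sum_i\max\{1,\exp(|\xi_i|)/\Gamma\}\Big).$$

*Consequently $\Phi\le2Kn$ on $\Omega$, and $\mathbf E_0\Phi\le3Kn$.*

*Proof.* Let $(\hat x,\hat s)=\nu(x^0,s^0)+(1-\nu)(x^*,s^*)$. Then $s-\hat s=M(x-\hat x)$ and $(x_i-\hat x_i)(s_i-\hat s_i)\le\mu+\hat x_i\hat s_i$. By (2),

$$\mu\Phi\le\hat x^Ts+\hat s^Tx\le K(n\mu+\hat x^T\hat s).$$

Since $x_i^*s_i^*=0$, (1) and (5) give

$$\frac{\hat x_i\hat s_i}{\mu}=\nu+(1-\nu)\Big(\frac{x_i^*}{x_i^0}+\frac{s_i^*}{s_i^0}\Big)\le\max\{1,\exp(|\xi_i|)/\Gamma\}.$$

Finally, $\mathbf E_0\exp(|\xi_i|)=1/(1-\sigma)\le2$. ∎

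Put

$$\bar M:=S^{-1}MX,\qquad H:=(I+\bar M)^{-1},\qquad h_i:=H_{ii}.$$

For every $c$ the pair $(Hc,(I-H)c)$ is admissible, because $(I-H)c=\bar MHc$ and $xs=\mu e$. Hence

$$\|Hc\|^2+\|(I-H)c\|^2\le K\|c\|^2. \tag{7}$$

For $c=e_i$, the componentwise products of this pair are $h_i(1-h_i)$ in position $i$ and $-H_{ji}^2$ in position $j\ne i$. So (2) yields

$$0\le h_i\le1,\qquad \sum_{j\ne i}H_{ji}^2\le Kh_i(1-h_i), \tag{8}$$

and therefore

$$\|He_i\|^2\le Kh_i,\qquad\|(I-H)e_i\|^2\le K(1-h_i). \tag{9}$$

The quantity that controls the speed is

$$W:=\sum_i\big(A_i^2(1-h_i)+B_i^2h_i\big),\qquad 0<W\le\Phi^2 .$$

**Lemma 5.** *For $\xi\in\Omega$,*

$$N_\nu\le\sqrt{Kn}+4\sqrt{K\Phi}\;W^{1/4}.$$

*Proof.* Let $a=\nu(x^0-x^*)/x$ and $b=\nu(s^0-s^*)/s$. By (6), $0\le a\le A$ and $0\le b\le B$. Since $r^0=(s^0-s^*)-M(x^0-x^*)$, system (4) reads $w+b=\bar M(u+a)$, $u+w=-e$. Hence

$$u+a=Hc,\qquad w+b=(I-H)c,\qquad\text{where } c:=a+b-e. \tag{10}$$

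With $y=Hb-(I-H)a$, this becomes $u=y-He$ and $w=-y-(I-H)e$. By (7),

$$N_\nu\le\sqrt{Kn}+\sqrt2\,\|y\| .$$

Let $\lambda=\sqrt W$ and $J=\{i:B_i>\lambda\}$, so that $|J|\le\|B\|_1/\lambda$. The part of $b$ outside $J$ has squared norm at most $\lambda\|B\|_1$. We apply (7) to that part and (9) to each coordinate in $J$. By the Cauchy–Schwarz inequality,

$$\|Hb\|\le\sqrt{K\lambda\|B\|_1}+\sqrt K\sum_{i\in J}B_i\sqrt{h_i}\le\sqrt{K\lambda\|B\|_1}+\sqrt{K|J|W}\le2\sqrt{K\|B\|_1}\;W^{1/4}.$$

In the same way, $\|(I-H)a\|\le2\sqrt{K\|A\|_1}\,W^{1/4}$. It remains to use $\sqrt{\|A\|_1}+\sqrt{\|B\|_1}\le\sqrt{2\Phi}$. ∎

The bound $W\le\Phi^2$ leads to the familiar speed of order $n$. For fixed $\sigma$, however, $W$ is on average only of the order of $\Phi$.

**Lemma 6.** *For every fixed $\nu\in(0,1]$ we have $\mathbf EW\le9Kn/\sigma$.*

*Proof.* Fix $i$, and let $\partial$ denote differentiation with respect to $\xi_i$. The center satisfies

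$$s-Mx-q=\nu(s^0-Mx^0-q),\qquad xs=\nu\mu^0e,$$

and $\mu^0$ does not depend on $\xi$. Put $p=\partial x/x=-\partial s/s$. Since $\partial x^0=x_i^0e_i$ and $\partial s^0=-s_i^0e_i$, differentiating the first equation gives

$$-p+B_ie_i=\bar M(p-A_ie_i).$$

So $p-A_ie_i=(B_i-A_i)He_i$, and in particular

$$p_i=A_i(1-h_i)+B_ih_i .$$

From the definitions of $A$ and $B$ we get $\partial A_i=A_i(1-p_i)$ and $\partial B_i=B_i(p_i-1)$. Using $0\le h_i\le1$, we obtain

$$A_i^2(1-h_i)+B_i^2h_i\ \le\ (A_i+B_i)p_i\ =\ A_i+B_i+\partial(B_i-A_i). \tag{11}$$

Keep the other coordinates of $\xi$ fixed. Multiply (11) by $\varphi(\xi_i)$, integrate over $[-Z,Z]$, and integrate the last term by parts. By Lemma 4, $|B_i-A_i|=O(\exp|\xi_i|)$. Since $1/\sigma\ge2$, the boundary terms tend to zero as $Z\to\infty$. Also $|\varphi'|=\varphi/\sigma$ almost everywhere, and $|B_i-A_i|\le A_i+B_i$. Letting $Z\to\infty$ and then integrating over the other coordinates gives

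$$\mathbf E_0\big(A_i^2(1-h_i)+B_i^2h_i\big)\le\Big(1+\frac1\sigma\Big)\mathbf E_0(A_i+B_i).$$

Summing over $i$ and using Lemma 4, we find $\mathbf E_0W\le9Kn/(2\sigma)$. As $W\ge0$ and $\Omega$ has probability at least $\frac12$, conditioning on $\Omega$ at most doubles this bound. ∎

**Theorem 1.** *Under assumption (1), for every $\nu\in(0,1]$,*

$$\big(\mathbf EN_\nu^4\big)^{1/4}\le11\,K^{5/4}n^{3/4}\sigma^{-1/4}.$$

*Moreover, $N_\nu\le9K^{3/2}n$ for every $\xi\in\Omega$.*

*Proof.* By Lemmas 4–6 and Minkowski's inequality, the left side is at most

$$\sqrt{Kn}+4K\sqrt{2n}\,(9Kn/\sigma)^{1/4}\le(1+4\sqrt6)K^{5/4}n^{3/4}\sigma^{-1/4}.$$

The second claim follows from Lemma 5 and $W\le\Phi^2\le(2Kn)^2$. ∎

For small $\kappa$, integration along the path gains a factor $\sqrt\kappa$ in the main term.

**Lemma 7.** *If $\kappa\le\frac14$, then $\mathbf E\ell\le\big(4\sqrt n+25\sqrt\kappa\,n^{3/4}\sigma^{-1/4}\big)L$.*

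*Proof.* We use $a,b,c$ from (10). Let

$$\Psi:=e^T(a+b)=\big((x^0-x^*)^Ts+(s^0-s^*)^Tx\big)/\mu^0 .$$

Then $0\le\Psi\le\Phi\le4n$ and $d\Psi/dt=a^Tw+b^Tu$. Also $a^Tb\le A^TB=\nu n\le n$. Let $Q$ be the sum of the positive components of $(u+a)(w+b)$. By (2),

$$N_\nu^2=n-2u^Tw\le3n+2\frac{d\Psi}{dt}+8\kappa Q. \tag{12}$$

Put $z_i=\sum_{j\ne i}H_{ij}c_j$ and $V=\sum_ih_i(1-h_i)c_i^2$. By (10),

$$(u_i+a_i)(w_i+b_i)=(h_ic_i+z_i)\big((1-h_i)c_i-z_i\big)\le h_i(1-h_i)c_i^2+|c_iz_i| .$$

The transpose of a $P_*(\kappa)$-matrix is again a $P_*(\kappa)$-matrix ([14]; see also [2, Theorem 2.6]). Applying this to $\bar M$, we see that (8) also holds for the rows of $H$. We charge each pair $i\ne j$ to an index with the larger value of $|c_i|$. Two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}\sum_i|c_iz_i|&\le\sum_i|c_i|\sum_{j\ne i,\ |c_j|\le|c_i|}|c_j|\big(|H_{ij}|+|H_{ji}|\big)\\&\le\sum_i|c_i|\sqrt{|c_i|\,\|c\|_1}\cdot2\sqrt{Kh_i(1-h_i)}\ \le\ 2\sqrt K\,\|c\|_1\sqrt V .\end{aligned}$$

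Since $\sqrt V\le\|c\|_1/2$, $\|c\|_1\le5n$ and $K\le2$, we get $Q\le17n\sqrt V$.

Next, $c_i^2\le(A_i+B_i)^2+1$ and $h_i(1-h_i)(A_i+B_i)^2\le A_i^2(1-h_i)+B_i^2h_i$. So $V\le W+n/4$, and Lemma 6 gives $\mathbf EV\le19n/\sigma$. Integrating (12) over $0\le t\le L$ and using $L\ge1$, we obtain

$$\mathbf E\int_0^LN_\nu^2\,dt\le\big(11n+600\,\kappa\,n^{3/2}\sigma^{-1/2}\big)L .$$

The Cauchy–Schwarz inequality completes the proof. ∎

### 3.3 Complexity analysis

**Theorem 2.** *Let $M$ be a $P_*(\kappa)$-matrix, let $(P)$ have a solution satisfying (1), and let $0<\sigma\le\frac12$. The algorithm in Fig. 1 returns an $\varepsilon$-solution after $T$ iterations, each of which solves two Newton systems. Put*

$$T_0:=352\,(1+4\kappa)^{7/4}\,n^{3/4}\,\sigma^{-1/4}L .$$

*(i) We have $\mathbf ET\le1+T_0$, and $\mathbf P(T>1+\lambda T_0)\le\lambda^{-4}$ for all $\lambda>0$.*

*(ii) For every accepted draw, $T\le1+288(1+4\kappa)^2nL$.*

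*(iii) If $\kappa\le\frac14$, then $\mathbf ET\le1+46\big(4\sqrt n+25\sqrt\kappa\,n^{3/4}\sigma^{-1/4}\big)L$.*

*Proof.* The number $L$ does not depend on $\xi$. Theorem 1 and Minkowski's integral inequality therefore give

$$(\mathbf E\ell^4)^{1/4}\le11K^{5/4}n^{3/4}\sigma^{-1/4}L .$$

Part (i) follows from Lemma 3 and the inequalities of Hölder and Markov. Parts (ii) and (iii) follow from Lemma 3 combined with the second claim of Theorem 1 and with Lemma 7, respectively. ∎

## 4. An example

We show that Theorem 1 has the right order in $n$ and $\sigma$. The example also explains why $\theta$ is chosen adaptively: a random start does not remove the places where the speed is of order $n$.

Let $n\ge15$, $1/n\le\sigma\le\frac12$ and $\rho_p=\rho_d=1$. Consider the LCP

$$s_1=x_2+2x_3-\sum_{j\ge4}x_j,\qquad s_2=-x_1,\qquad s_3=q_3-2x_1,\qquad s_j=x_1\quad(j\ge4),$$

where $q_3=\Gamma/(n^3-1)$. Its matrix is skew-symmetric, so $\kappa=0$. The solution $(x^*,s^*)=(0,q)$ satisfies (1). Put $\nu_0=n^{-3}$.

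**Proposition 1.** *There is an absolute constant $c_0>0$ such that, for this problem,*

$$\mathbf P\Big(\sup_{0<\nu\le1}N_\nu\ge\frac n{500}\Big)\ge c_0\qquad\text{and}\qquad\mathbf EN_{\nu_0}^4\ge\frac{c_0n^3}{\sigma}.$$

*Proof.* The coordinates of an accepted draw are independent and symmetric. Let $\mathcal G$ be the event that $|\xi_2|\le\sigma/10$ and at least half of $\xi_4,\dots,\xi_n$ are nonnegative. It does not involve $\xi_3$, and $\mathbf P(\mathcal G)\ge\frac12(1-\exp(-0.1))$.

The center satisfies $s-\nu s^0-(1-\nu)q=M(x-\nu x^0)$. Rows 2 and 3 give

$$s_3-2s_2=(1-\nu)q_3-\nu\Gamma D,\qquad D:=2\exp(-\xi_2)-\exp(-\xi_3). \tag{13}$$

We claim that on $\mathcal G$,

$$\nu\le2\nu_0\ \text{ and }\ |s_3-2s_2|\le\nu\Gamma/n\quad\Longrightarrow\quad N_\nu\ge n/500. \tag{14}$$

For $j\ge4$ we have $s_j+s_2=\nu(s_j^0+s_2^0)$. If $\xi_j\ge0$, this gives $s_j\le3\nu\Gamma$ and hence $x_j\ge\Gamma/3$. All coordinates of the starting point are at most $\Gamma^2\le2n$, so row 1 yields

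$$x_2+2x_3\ge\frac{\Gamma(n-3)}6-\frac4n\ge\frac{\Gamma n}9 .$$

Thus $\min\{s_2,s_3\}\le27\nu\Gamma/n$. By the hypothesis of (14), both $s_2$ and $s_3$ are at most $55\nu\Gamma/n$. Rows 2 and 3 of (4) now give

$$\frac{\nu\Gamma}3\le q_3-(s_3-2s_2)=\dot s_3-2\dot s_2\le N_\nu(s_3+2s_2)\le\frac{165\,\nu\Gamma}{n}N_\nu ,$$

which proves (14).

If $\mathcal G$ holds and $|\xi_3|\le\sigma/10$, then $D>0.8$. The right side of (13) therefore vanishes at some $\nu\in(0,2\nu_0)$. With (14) this proves the first assertion.

At $\nu=\nu_0$ the right side of (13) equals $\nu_0\Gamma(1-D)$. Given $|\xi_2|\le\sigma/10$, we have $D=1$ at a value $\xi_3=\zeta$ with $|\zeta|\le\sigma/4$. The interval $|\xi_3-\zeta|\le1/(2n)$ lies in $[-\sigma,\sigma]$. On this interval $|1-D|\le1/n$, and the density of $\xi_3$ is at least $1/(6\sigma)$. By (14), $N_{\nu_0}\ge n/500$ with probability at least $\mathbf P(\mathcal G)/(6n\sigma)$. This proves the second assertion. ∎

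## 5. Concluding remarks

For every $P_*(\kappa)$-LCP with a solution within known bounds, a random centered starting point and an adaptive update lower the iteration bound of the full-Newton step IIPM to $O((1+4\kappa)^{7/4}n^{3/4}L)$ in expectation. Little randomness is needed. For fixed $\kappa$, the coefficient of $L$ is $o(n)$ whenever $n\sigma\to\infty$. The classical order $(1+4\kappa)^2n$ reappears when $\sigma$ is about $1/((1+4\kappa)n)$.

Proposition 1 concerns the speed at single values of $\nu$, and it is not a lower bound on the number of iterations. We have not shown that the exponent $3/4$ in Theorem 2 is optimal for fixed $\kappa>0$. Determining the best exponent for random starting points is left for further research.
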